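# A short analysis of optimistic tree search for black-box combinatorial optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic Combinatorial Tree Search (OCTS) maximizes a black-box function on the Boolean hypercube without knowing its Lipschitz constant. The main theorem of Malherbe et al. (NeurIPS 2022) gives it a logarithmic convergence rate up to a threshold and a linear rate afterwards. We give a short, self-contained proof of this theorem with the published constants. The proof consists of one comparison between two nodes, one Chernoff estimate and a count of rounds. It also shows more: the error is already zero at the threshold. The original proof relies on an incorrect binomial inequality. We show that the companion theorem for a known Lipschitz constant, which relies on the same inequality, is false as stated, and we prove a corrected version.

## 1 Introduction

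Optimistic methods such as DIRECT [4] and SOO [6] search a domain by repeatedly splitting the cells that could hold the largest values. Malherbe, Grosnit, Tutunov, Wang and Bou-Ammar [5] brought this approach to $\{0,1\}^d$ with two algorithms. OLTS is given a Lipschitz constant. OCTS, their final algorithm and the one used in their experiments, is not. Their main result [5, Theorem 5.3] bounds the error of OCTS in terms of a conditioning number $c$.

The published proof has four stages. It bounds the waiting times along the optimal branch by a triple sum over near-optimal nodes, bounds the number of these nodes by binomial sums, estimates the sums through the entropy function, and inverts the result to obtain a depth. The third stage is incorrect (Section 2.1). We know of no other proof.

Our starting point is that OCTS expands a best node for *every* candidate Lipschitz constant, so the analysis need not use the true one. A slightly smaller constant, chosen afresh in each round, selects a node from a small fixed set. No node is expanded twice, so the size of this set bounds the number of rounds.

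Our contributions are the following. First, we prove the main theorem in a stronger form, with no waiting times, entropy estimate or linear regime to analyze (Theorem 5.1). Second, we disprove the rate stated for OLTS in [5, Theorem 4.3] and correct it (Theorem 4.1). Third, we show that the main theorem needs the explicit tree constructed in [5] and does not follow from the abstract tree assumptions listed there (Proposition 5.4). The proof of the main theorem is independent of the last two results.

## 2 Problem setting & related work

**Setup.** Let $f:\{0,1\}^d\to\mathbb R$ have a unique maximizer $x^*$, and put $\Delta(x)=f(x^*)-f(x)$. Let $k$ be a Lipschitz constant of $f$ for the Hamming distance $d_H$, and let $k^*=\min_{x\ne x^*}\Delta(x)/d_H(x,x^*)>0$. The *conditioning number* is $c=k/k^*\ge1$. The only property of $f$ that we use is
$$k^*d_H(x,x^*)\le\Delta(x)\le k\,d_H(x,x^*)\qquad\text{for all }x. \tag{1}$$
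The error after evaluating $x_1,\dots,x_n$ is $E_n=\min_{i\le n}\Delta(x_i)$.

**Notations.** We write $y_+=\max(y,0)$ and
$$L=\Big\lceil\frac{2cd}{2c+1}\Big\rceil,\qquad m=d-L,\qquad\text{so that}\qquad d\ge(2c+1)m\ge3m. \tag{2}$$
The linear bounds printed in [5] become negative for large $n$, while $E_n\ge0$. They must therefore be read with a positive part, and we state them that way.

### 2.1 Related analyses

**Optimistic tree searches.** Selecting cells for all Lipschitz constants at once is due to Jones, Perttunen and Stuckman [4], as is the observation that a largest cell is then always split. Comparing a selected cell with the cell that contains $x^*$ is the basic step of Munos's analysis [6]. From [5] we take the idea of counting nodes by their disagreements with $x^*$, and the breadth-first argument for the logarithmic rate. What we add is the choice of constant in the comparison, together with a cancellation between the undecided coordinates of the two nodes.

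**Counting estimates.** Lemma D.4 of [5] asserts that $\sum_{i\le c(d-l)}\binom li\le2^{3cd/(4c+2)}$ for $L\le l\le d$. For $c=1$, $d=6$ and $l=4$, this reads $11\le8$. Its proof applies an inequality valid for entropy in nats to entropy in bits. We count a different set of nodes, by the exponential moment method of Chernoff [1] and Hoeffding [3]. For OLTS we use the weighting of words familiar from Tunstall and Khodak codes [2]. Both counts are proved in full below.

## 3 Tree representation of the hypercube

We use the tree constructed in [5, Section 3]. Its nodes are the binary words $w$ of length, or *level*, $|w|\le d$. The children of $w$ are $w0$ and $w1$. The node $w$ carries the point $x_w=w0^{d-|w|}$. Its *height* $h(w)=d-|w|$ is the diameter of the set of points below it. The translated and permuted trees of [5] are images of this one under isometries of the cube, so our results cover them too.

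Both algorithms first evaluate $f$ at the root and place the root in a *list*. To *expand* a listed node $w$ is to evaluate $f(x_{w1})$, remove $w$ from the list, and add its children unless they have level $d$. Since $x_{w0}=x_w$, the values of both children are then known. Each expansion evaluates one new point, and no node is expanded twice. Until $x^*$ is evaluated, the list contains a prefix of $x^*$, namely the shortest unexpanded one.

**Definition 3.1. (Disagreements).** Let $a(w)$ be the number of positions $i\le|w|$ with $w_i\ne x_i^*$. Let $s_r$ be the number of ones among the last $r$ coordinates of $x^*$.

It follows at once that, for every node $w$ and all $0\le r,\rho\le d$,
$$d_H(x_w,x^*)=a(w)+s_{h(w)},\qquad s_\rho\le\rho,\qquad s_\rho-s_r\le(\rho-r)_+. \tag{3}$$

## 4 Optimism with one slope: the known Lipschitz constant case

### 4.1 The OLTS algorithm

At each step, OLTS expands a listed node that maximizes $f(x_w)+k\,h(w)$.

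### 4.2 Corrected guarantees for OLTS

Theorem 4.3 of [5] asserts that, for $c<d-1$, there are a threshold $1\le n_c\le2^L$ and a constant $0<C\le2^{3cd/(4c+2)}$ such that
$$E_n\le k\times\begin{cases}d+1-\lceil\log_2n\rceil,&n\le n_c,\\[2pt] \big(d+1-\big\lceil\log_2n_c+\frac{n-n_c}{C}\big\rceil\big)_+,&n>n_c.\end{cases} \tag{4}$$
The form of this bound is right, but $C$ has to be exponentially larger.

**Theorem 4.1. (Convergence rates of OLTS).** *Let $\lambda\in(1,2)$ solve $\lambda^{-1}+\lambda^{-1-1/c}=1$.*

*(i) OLTS satisfies (4) with $n_c=2^L$ and $C=\lambda^d$.*

*(ii) Let $d\ge2$ and $f(x)=-d_H(x,0^{d-1}1)$, and run OLTS with $k=c\ge1$. Then $E_n>0$ for all $n\le\lambda^{d-1}$.*

The inequality of arithmetic and geometric means gives $1>2\lambda^{-1-1/(2c)}$, that is, $\lambda>2^{2c/(2c+1)}$. For fixed $c$, the constants of [5] would give $E_n=0$ after $O(2^{2cd/(2c+1)})$ evaluations. Part (ii) therefore refutes them for every fixed $c\ge1$ and all large $d$. It also shows that the base $\lambda$ in part (i) cannot be lowered.

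## 5 Optimism with all slopes: the unknown Lipschitz constant case

### 5.1 The OCTS algorithm

OCTS works in rounds [5, Algorithms 2 and 3]. At the start of a round, it picks one listed node of largest value at each level present in the list. It discards a picked node if a shallower one has a strictly larger value. It also discards a picked node that lies strictly below a chord joining two others in the (level, value) plane. It then expands the remaining nodes.

For $\kappa>0$, some picked node maximizes $f(x_w)+\kappa h(w)$ over the list, and neither test can discard such a node. This gives the only property of the selection rule that our proof needs.

> **(P)** A round expands at most one node per level. For every $\kappa>0$, it expands a maximizer of $f(x_w)+\kappa h(w)$ over the list as it stood at the start of the round.

Taking $\kappa$ large shows that every round expands a shallowest listed node. The budget only truncates the run, so we let the algorithm continue until the list is empty.

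### 5.2 Analysis of OCTS

Theorem 5.3 of [5] takes $k$ to be the smallest Lipschitz constant of $f$ and assumes $c<d-1$. It asserts that there are $n_c\le d2^L$ and $C\le2^{3cd/(4c+2)}$ such that
$$E_n\le k\times\begin{cases}d-\lfloor\log_2(n/d)\rfloor,&n\le n_c,\\[2pt] \big(d-\big\lfloor\log_2(n_c/d)+\frac{n-n_c}{dC}\big\rfloor\big)_+,&n>n_c.\end{cases} \tag{5}$$

**Theorem 5.1. (Convergence rates of OCTS).** *Under (1), OCTS satisfies*
$$E_n\le k\big(d-\lfloor\log_2(n/d)\rfloor\big)\quad\text{for }n\le d2^L,\qquad\qquad E_n=0\quad\text{for }n\ge d2^L.$$
*In particular, (5) holds with $n_c=d2^L$ and every $C>0$.*

The proof charges each round to a node of level less than $L$ or to a node of the set
$$G=\big\{w:\ 1\le h(w)\le m,\quad a(w)\le(c-1)h(w)+m/4\big\}.$$

**Lemma 5.2. (Progress in every round).** *A round that starts before $x^*$ is evaluated expands a node of level less than $L$ or a node of $G$.*

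**Lemma 5.3. (Size of $G$).** *We have $m|G|\le d\,2^{L}/2$.*

The gain comes from the coefficient $c-1$ in the definition of $G$. The analysis in [5] drops the term $s_{h(w)}$ from (3) and obtains only $a(w)\le c\,h(w)$. We keep this term and cancel it against the corresponding term of the node above $x^*$. This works because all nodes are padded in the same way.

Some property of this kind is necessary. Assumptions 3.1 and 3.3 of [5] require only that a node share its point with its left child, and that the points below level $l$ nodes form sets of diameter $d-l$.

**Proposition 5.4. (Role of the explicit tree).** *Let $d=4q$ with $q\ge2$. There are a tree satisfying these two assumptions and a function with $c=1$ on which OCTS needs more than $\binom{3q-2}{q-2}$ evaluations to reach $x^*$.*

By Stirling's formula this number is $(27/4)^{d/4-o(d)}$. Since $(27/4)^{1/4}>1.61>2^{2/3}$, bound (5) fails on these trees for large $d$.

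## 6 Conclusion and extensions

Using the freedom to choose the slope gives a short proof of the main theorem of [5], and shows that OCTS finds the optimum within $d2^L$ evaluations. For fixed $c$, this is exponentially fewer than the worst case of OLTS in Theorem 4.1. We have not determined the best exponent for OCTS, nor treated functions with several maximizers.

## A Proof of the main theorem

**Proof of Lemma 5.2.** If the list contains a node of level less than $L$, the round expands one, because it expands a shallowest node. Otherwise all listed nodes have heights between $1$ and $m$. Let $v$ be the listed prefix of $x^*$, and let $\rho=h(v)$. By (1) and (3),
$$\Delta(x_v)/k^*\le c\,s_\rho\le s_\rho+(c-1)\rho.$$
Apply (P) with $\kappa=k^*(c-1+\rho/m)>0$. The round expands a node $w$, of height $r$ say, with $\Delta(x_w)\le\Delta(x_v)+\kappa(r-\rho)$. Hence
$$a(w)+s_r\le\frac{\Delta(x_w)}{k^*}\le s_\rho+(c-1)r+\frac{\rho(r-\rho)}m.$$
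Since $r,\rho\le m$, we have $s_\rho-s_r\le(\rho-r)_+\le\rho-\rho r/m$. Therefore
$$a(w)\le(c-1)r+\rho-\frac{\rho^2}m\le(c-1)r+\frac m4,$$
so $w\in G$. ∎

**Proof of Lemma 5.3.** We may assume $m\ge1$. Let $w\in G$ have level $L+i$, where $0\le i<m$. Its height is $m-i$. By (2), $2c-1\le d/m-2$ and $d/m-2\ge d/(3m)$, so
$$|w|-2a(w)\ \ge\ d-\Big(\frac dm-2\Big)(m-i)-\frac m2\ \ge\ \frac{3m}2+\frac{di}{3m}\ =:\ u.$$
For any $t>0$, the number of nodes of $G$ at this level is thus at most
$$e^{-tu}\sum_{|w|=L+i}e^{t(|w|-2a(w))}=e^{-tu}(2\cosh t)^{L+i}\le2^{L+i}e^{dt^2/2-tu},$$
where we used $\cosh t\le e^{t^2/2}$. For $t=9m/(4d)$, the right side equals
$$2^L\,(2e^{-3/4})^i\,e^{-27m^2/(32d)}.$$
Now sum over the $m$ levels, and use $2<e^{3/4}$ and $e^{-y}\le1/(ey)$ for $y>0$:
$$m|G|\le2^Lm^2e^{-27m^2/(32d)}\le\frac{32}{27e}\,d\,2^L\le\frac d2\,2^L.\qquad∎$$

**Proof of Theorem 5.1.** Let $n\le d2^L$ and $j=\lfloor\log_2(n/d)\rfloor$. If $j\le0$, the first bound follows from (1). Otherwise, since each round expands a shallowest node, all $2^j-1$ nodes of level less than $j$ are expanded within $2^j-1$ rounds. This takes at most $1+d(2^j-1)\le n$ evaluations. One of the evaluated points then agrees with $x^*$ in its first $j$ coordinates, so $E_n\le k(d-j)$.

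It remains to show that $x^*$ is among the first $d2^L$ evaluated points. If $m\le1$, this holds because the cube has only $2^m2^L\le d2^L$ points. So let $m\ge2$, which gives $1+m\le3m/2\le d/2$ by (2).

By Lemma 5.2, at most $2^L+|G|$ rounds start before $x^*$ is evaluated. Each of them expands at most $m$ nodes at the levels $L,\dots,d-1$. The initial evaluation and all expansions at shallower levels cost at most $2^L$ in total. By Lemma 5.3, the number of evaluations up to and including that of $x^*$ is therefore at most
$$2^L+m\big(2^L+|G|\big)\le\Big(1+m+\frac d2\Big)2^L\le d\,2^L.\qquad∎$$

## B Proofs of the additional results

**Proof of Theorem 4.1.** Put $\mu(w)=\lambda^{-|w|-a(w)/c}$. The root has weight $1$. By the choice of $\lambda$, the weight of a node is the sum of the weights of its children.

(i) We may assume $n\ge2$ and $E_n>0$. At each of the $n-1$ expansions, the list contained a prefix $v$ of $x^*$, and $f(x_v)+kh(v)\ge f(x^*)$. Every expanded node $w$ therefore satisfies
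$$k^*a(w)\le\Delta(x_w)\le kh(w).$$
This gives $\mu(w)\ge\lambda^{-d}$. Each level has total weight $1$, so at most $C=\lambda^d$ nodes per level have been expanded.

Let $j$ be the deepest level of an expanded node. Then $E_n\le k(d-j)$ and $n\le2^{j+1}$, which gives the first line of (4). If $n>2^L$, then $j\ge L$ and $n\le2^L+(j+1-L)C$, which gives the second.

(ii) Here $k^*=1$, and the score of a listed node $w$ is $-a(w)-1+c(d-|w|)$. So OLTS always expands a listed node of largest weight. It evaluates $x^*$ only on expanding $0^{d-1}$, whose weight is $\lambda^{1-d}$.

The set $W=\{w:\mu(w)>\lambda^{1-d}\}$ contains the root, contains no node of level $d$, and is closed under taking prefixes. Hence all of $W$ is expanded before $0^{d-1}$. Exactly $|W|+1$ nodes outside $W$ have their parent in $W$. Their weights sum to $1$, and each is at most $\lambda^{1-d}$. Thus at least $|W|+1\ge\lambda^{d-1}$ evaluations precede that of $x^*$. ∎

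**Proof of Proposition 5.4.** Keep the tree of words, but pad the words that begin with $01$ by ones, and all other words by zeros. Every nonterminal node shares its point with one child, which we call its left child. An expansion evaluates the other child. The points below each node form the same subcube as before, so both assumptions hold.

Take $f(x)=-d_H(x,1^d)$, for which $k=k^*=1$. Before evaluating $x^*=1^d$, OCTS must expand the node $v=1^{3q}$, whose value is $-q$. This happens in round $3q+1$ or later. The node $01$ is created by the end of round $3$, because every round expands a shallowest node.

Let $w$ be a word of length $3q$ that begins with $01$ and has exactly $q-1$ zeros. All its prefixes of length at least $2$ have value greater than $-q$. If $w$ were still unexpanded when $v$ is selected, one of these prefixes would be listed. It would have a larger value than $v$, at the same or a shallower level, which the selection rule forbids. So all $\binom{3q-2}{q-2}$ such words are expanded before $v$. ∎
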